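\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\cost}{\mathrm{cost}}

\title{Optimal Deterministic Learning-Augmented Algorithms\\for the Bahncard Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Bahncard problem with predictions of the total ticket price over the next validity period. Zhao, Tang, Chen and Deng bounded the competitive ratio of their algorithm \textsf{PFSUM} by a function of the prediction error $\eta$, which grows from $2/(1+\beta)$ to $1/\beta$ for discount factor $\beta$. We determine the best ratio $\rho(\eta)$ of any deterministic algorithm, for every $\beta$ and every $\eta$. It is attained exactly when $\eta$ is known, and up to an unavoidable additive constant when it is not. For $0<\beta<1$, one algorithm has the latter guarantee and also beats the bound of \textsf{PFSUM} at every error with no additive constant. We also give a randomized algorithm whose consistency is below the optimal prediction-free ratio $e/(e-1+\beta)$.
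\end{abstract}

\section{Introduction}

A Bahncard costs $C$, lasts for time $T$, and lowers each ticket price $p$ to $\beta p$, where $0\le\beta<1$. In the Bahncard problem BP$(C,\beta,T)$, a traveler learns of her trips one at a time and must decide when to buy cards \cite{F}. Since cards expire, she faces a ski-rental decision again and again, and each purchase shifts the timing of the next decision. A card pays for itself once it covers tickets of total regular price $\gamma:=C/(1-\beta)$.

Learning-augmented algorithms use predictions that may be wrong \cite{LV,PSK}. Their competitive ratio under exact predictions is called \emph{consistency}, and their ratio under arbitrary predictions is called \emph{robustness}. Zhao et al.\ \cite{Z} proposed a short-term prediction for the Bahncard problem: at a request at time $t$, the traveler receives an estimate of the total regular price in $[t,t+T)$. They proved that if the errors are at most $\eta$, their deterministic algorithm \textsf{PFSUM} has competitive ratio
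\begin{equation}\label{eq:pfsum}
\mathtt{CR}_{\mathsf{PFSUM}}(\eta)=
\begin{cases}
\frac{2\gamma+(2-\beta)\eta}{(1+\beta)\gamma+\beta\eta}&0\le\eta\le\gamma,\\[3pt]
\frac{(3-\beta)\gamma+\eta}{(1+\beta)\gamma+\beta\eta}&\eta>\gamma.
\end{cases}
\end{equation}
This result leaves three issues. First, it comes with no lower bound for other algorithms, even at $\eta=0$. Second, its robustness $1/\beta$ is that of never buying a card. Last, moderate errors push \eqref{eq:pfsum} above $2-\beta$, which can be achieved without predictions.

In this paper, we find the optimal function that can replace \eqref{eq:pfsum}. Let $\eta^*:=\gamma/(2(1-\beta))$. For $0\le\eta\le\eta^*$, let $\rho(\eta)$ be the unique $r\in[1,2-\beta]$ with
\begin{equation}\label{eq:rho}
r=(1-\kappa)(2-\kappa)\Big(1+\frac{2\kappa\eta}{\gamma}\Big),
\qquad\text{where }\kappa=\frac{\beta(r-1)}{1-\beta}.
\end{equation}
For $\eta>\eta^*$, let $\rho(\eta)=2-\beta$. In particular,
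\begin{equation}\label{eq:rho0}
\rho(0)=1+\frac{2(1-\beta)}{1+2\beta+\sqrt{1+4\beta}}.
\end{equation}
We prove the following, with the prediction model and error measure of \cite{Z}.
\begin{itemize}
\item The optimal deterministic ratio for errors at most $\eta$ is exactly $\rho(\eta)$ (Theorems \ref{thm:known} and \ref{thm:lower}). The lower bound holds even if $\eta$ is known and an additive constant is allowed.
\item An algorithm that does not know $\eta$ pays at most $\rho(\eta)\OPT+6\gamma$ (Theorem \ref{thm:adaptive}). For $\beta>0$, some additive term is necessary (Proposition \ref{prop:additive}).
\item For $0<\beta<1$, an algorithm that does not know $\eta$ pays at most $\rho(\eta)\OPT+O_\beta(\gamma)$ and also has competitive ratio strictly below $\mathtt{CR}_{\mathsf{PFSUM}}(\min\{\eta,\gamma\})$, with no additive term (Theorem \ref{thm:main}). Its robustness is thus below $(4-\beta)/(1+2\beta)<\min\{4,1/\beta\}$.
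\end{itemize}
For $\beta=0$ we have $\rho\equiv2$, so these predictions cannot help a deterministic algorithm. Table \ref{tab} shows the case $\beta=1/2$. Finally, we show that with predictions at all requests, a randomized algorithm has consistency $1/(1-(1-\beta)\alpha)$, where $\alpha=\tan(\pi/4-1/2)\approx0.293$ (Theorem \ref{thm:rand}). The optimal ratio without predictions has $1/e\approx0.368$ in place of $\alpha$.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
$\eta/\gamma$&$0$&$1/4$&$1/2$&$1$&$\to\infty$\\
\midrule
\textsf{SUM} \cite{F}&1.500&1.500&1.500&1.500&1.500\\
\textsf{PFSUM} \cite{Z}&1.333&1.462&1.571&1.750&2.000\\
$\rho(\eta)$&1.268&1.322&1.382&1.500&1.500\\
\bottomrule
\end{tabular}
\caption{Deterministic competitive ratios for $\beta=1/2$.}\label{tab}
\end{table}

\section{Related Work}

\noindent\textbf{The Bahncard problem.}
Fleischer \cite{F} introduced the problem and showed that his algorithm \textsf{SUM} has the optimal deterministic ratio $2-\beta$. Karlin, Kenyon and Randall \cite{KKR} attained the optimal randomized ratio $e/(e-1+\beta)$. These two upper bounds are the only earlier results that our proofs rely on. Wang, Li and Liang \cite{W} studied an extension to cloud reservations, including algorithms with a prediction window.

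\medskip\noindent\textbf{Learning-augmented algorithms.}
See \cite{S} for a recent survey. Bamas et al.\ \cite{BMS} and Drygala et al.\ \cite{D} gave Bahncard algorithms whose advice is a schedule of purchases. Such advice can depend on the distant future, so their bounds are not comparable with ours. The closest work is \cite{Z}, from which we take the model and the idea of buying when the predicted cost passes a threshold. We know of no later improvement of \eqref{eq:pfsum}. Coester, Tudose and Turoczy \cite{CTT} treat the related parking permit problem with predictions of a dual solution.

Several of our tools are established ones. The marks defined below are a feasible dual solution in the sense of the online primal-dual method \cite{BN}. Coester and Turoczy \cite{CT} likewise raise dual variables until a time window becomes tight. Paying a fraction $\lambda$ of the break-even price before trusting a prediction is an idea of Purohit et al.\ \cite{PSK}. Rounding with one random offset appears in \cite{BN,BMS}. Our main new ingredient is a purchase threshold that depends on the dual capacity left by the previous card, together with an adversary that tracks the same quantity.

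\section{Preliminaries}

An input $\sigma$ is a finite sequence of requests $(t_i,p_i)$ with increasing times. We ignore requests of price zero. A card bought at time $t$ is valid in $[t,t+T)$. As in \cite{F,Z}, we may assume that cards are bought only at requests that arrive without a valid card, since any other purchase can be postponed. We write $\OPT(\sigma)$, or simply $\OPT$, for the optimal offline cost. An algorithm is $r$-competitive on a class of inputs if $\ALG(\sigma)\le r\,\OPT(\sigma)$ on that class.

A request at time $t$ comes with a prediction $\hat c(t)$ of the total regular price $c(t)$ in $[t,t+T)$. The input has \emph{error at most $\eta$} if $|\hat c(t)-c(t)|\le\eta$ for all predictions that the algorithm reads. Like \textsf{PFSUM}, our deterministic algorithms read predictions only when they hold no card. From now on we scale prices so that $\gamma=1$ and $C=1-\beta$. We write $z^+=\max\{z,0\}$.

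\medskip\noindent\textbf{The price axis.}
Let $P=\sum_ip_i$. Lay out the requests in order as half-open intervals of lengths $p_i$ that partition $[0,P)$. For a position $x$ in the interval of request $i$, put
\[
h(x)=\sum_{j<i}p_j+c(t_i),\qquad \hat h(x)=\sum_{j<i}p_j+\hat c(t_i).
\]
The function $h$ is nondecreasing. Our algorithms sweep this axis from left to right. They may buy a card at any position $x$, and the card then covers $[x,h(x))$. When a request arrives, the sweep is run through its whole interval. If the sweep buys inside the interval, the traveler buys before paying for the ticket, which can only lower her cost.

If $A$ is the number of cards plus the uncovered length, the cost of a solution is $\beta P+(1-\beta)A$. Given a ratio $r$, we always write $\kappa=\beta(r-1)/(1-\beta)$ and $k=1-\kappa$. For every number $Z$,
\begin{equation}\label{eq:id}
\big[\beta P+(1-\beta)A\big]-r\big[\beta P+(1-\beta)Z\big]=(1-\beta)(A-\kappa P-rZ).
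\end{equation}

\noindent\textbf{Marks.}
The sweep also \emph{marks} some positions. A position $x'<x$ is \emph{live at $x$} if $h(x')>x$, that is, if its request arrived less than $T$ before that of $x$. We call $x$ \emph{full} if the marks live at $x$ have total length $1$. This can be checked without predictions. Full positions are never marked, so the live marks never have length more than $1$.

\begin{lemma}\label{lem:dual}
If the marks have total length $Z$, then $\OPT\ge\beta P+(1-\beta)Z$.
\end{lemma}
\begin{proof}
At any position covered by a card, all earlier positions covered by that card are live. So each card covers marks of length at most $1$, and every solution has $A\ge Z$.
\end{proof}

\begin{lemma}\label{lem:split}
Cut the axis at any position, and let $\sigma'$ and $\sigma''$ be the two resulting inputs. Then $\OPT(\sigma')\le\OPT(\sigma)$ and $\OPT(\sigma')+\OPT(\sigma'')\le\OPT(\sigma)+C$.
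\end{lemma}
\begin{proof}
Restrict an optimal solution to each part. At most one card is needed in both.
\end{proof}

\begin{lemma}\label{lem:rho}
The function $\rho$ is well defined and nondecreasing, and satisfies \eqref{eq:rho0} and $\rho(\eta^*)=2-\beta$. If $\eta\le\eta^*$ and $r=\rho(\eta)$, then $2k\eta\le1$.
\end{lemma}
\begin{proof}
For $\beta=0$, equation \eqref{eq:rho} reads $r=2$ and $\eta^*=1/2$. Let $\beta>0$. The value $r=1$ is not a solution, and $r\in(1,2-\beta]$ corresponds to $\kappa\in(0,\beta]$. Substituting $r=1+\kappa(1-\beta)/\beta$ turns \eqref{eq:rho} into
\[
2\eta=\frac{2-\kappa+1/\beta-1/\kappa}{(1-\kappa)(2-\kappa)}.
\]
The numerator increases strictly from $-\infty$, and the denominator is positive and decreasing. So the right side increases strictly from $0$, at the root of $\kappa+1/\kappa=2+1/\beta$, to $2\eta^*$, at $\kappa=\beta$. That root gives \eqref{eq:rho0}. Finally, the numerator is at most $2-\kappa$, so $2k\eta\le1$.
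\end{proof}

\section{Optimal Algorithms for the Bahncard Problem}

\subsection{Rounds and Quotas}

\textsf{PFSUM} compares every prediction with the same threshold. But the right threshold depends on the past. Just after a card expires, $\OPT$ may still hold a card that it bought slightly later, and regular tickets are then especially costly in comparison. Our scheme \textsf{QSUM} (Quota \textsf{SUM}) records this risk in a number $a\in[0,1]$, the \emph{quota}.

The scheme has a delay $\lambda$, an error tolerance $\delta$, a cap $B$ and a target ratio $r$. We use two settings.
\begin{itemize}
\item \emph{Tolerant:} $\lambda=0$, $\delta\in[0,\eta^*]$, $B=\eta^*$ and $r=\rho(\delta)$.
\item \emph{Cautious} (for $\beta>0$): $\lambda=(3+\beta)/4$, $\delta=0$, $B=1$, and $r\in(1,2/(1+\beta))$ is a root of $r(1+k\lambda)-k(1+k)(1+\lambda)$.
\end{itemize}
This root exists: the expression is negative at $r=1$, while at $r=2/(1+\beta)$ we have $r=2k$ and it equals $k(1-k)(1-\lambda)>0$. Put
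\[
s=\frac r{1+k},\qquad \theta(a)=\frac sk+sa.
\]

\begin{lemma}\label{lem:par}
In both settings $k\le s\le1$, and for $a\in[\lambda,1]$,
\begin{align}
k\theta(a)&=ra+s(1-a),\label{eq:p1}\\
\theta(a)&=1+(1-s)\lambda+2\kappa\delta+sa,\label{eq:p2}\\
\theta(a)&\ge a+2\delta+\lambda.\label{eq:p3}
\end{align}
\end{lemma}
\begin{proof}
Equation \eqref{eq:p1} follows from $r=s+sk$. In the tolerant setting, $s=k(1+2\kappa\delta)\ge k$, which gives \eqref{eq:p2}. By Lemma \ref{lem:rho}, both $1-s=\kappa(1-2k\delta)$ and $\theta(a)-a-2\delta=(1-2k\delta)(1-\kappa a)$ are nonnegative. In the cautious setting, $s=k(1+\lambda)/(1+k\lambda)\in[k,1]$. This gives \eqref{eq:p2}, and so $\theta(a)=1+\lambda+s(a-\lambda)\ge1+\lambda$.
\end{proof}

\textsf{QSUM} divides the axis into \emph{rounds}. Each round starts without a card and has a quota $a\in[\lambda,1]$. The first quota is $1$. Let $y(x)$ be the length marked in the current round before $x$. While $y(x)<a$, position $x$ is marked unless it is full, in which case we call it \emph{blocked}. Let $x_\lambda$ and $x_a$ be the first positions of the round with $y=\lambda$ and $y=a$. Unless the input ends first, the round ends in one of three ways.
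\begin{enumerate}
\item \emph{Planned purchase.} At each position $x$ from $x_\lambda$ to $x_a$ inclusive, test whether
\begin{equation}\label{eq:test}
\hat h(x)-x\ge\theta(a)-\lambda-\delta.
\end{equation}
Buy a card at the first success. Marking continues under the card by the same rule, and the round ends when the card expires.
\item \emph{Waiting.} If all tests fail, buy nothing and end the round at $x_a+\theta(a)-a$.
\item \emph{Forced purchase.} If the blocked length of the round reaches $B$ before a planned purchase is made, buy a card at once. No further position of the round is marked or blocked, and the round ends when the card expires.
\end{enumerate}
Let $w$ be the length marked under the round's card, so $w=0$ unless the purchase is planned. The next quota is $1-w$. It is at least $\lambda$ because $w\le a-\lambda$.

For a round, let $b$ be its blocked length, and let $b^{\circ}\le\min\{b,B\}$ be the part not covered by a card. If it buys a card, let $m$ be the length covered. Its \emph{shortfall} is $d=(\theta(a)-\lambda-2\delta-m)^+$ for a planned purchase, and $d=0$ otherwise. The next lemma shows that $b$ and $d$ are positive only when the error exceeds the tolerance. It allows different rounds to have different tolerances.

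\begin{lemma}\label{lem:error}
Suppose the error is at most $\eta$. Every round has $d\le(\eta-\delta)^+$. A round that follows a waiting round of tolerance $\delta'$ has $b\le(\eta-\delta')^+$. All other rounds have $b=0$.
\end{lemma}
\begin{proof}
For a planned purchase, \eqref{eq:test} gives $m\ge\theta(a)-\lambda-\delta-\eta$. This bounds $d$.

The first round has no blocked position. If the previous round bought a card at $x_0$, every position live at some $x\ge h(x_0)$ lies after $x_0$. So while $y(x)<a$, the live marks have length at most $(1-a)+y(x)<1$, and nothing is blocked.

Now let the previous round be a waiting round, and let $a,\theta,x_\lambda,x_a$ and $y(\cdot)$ refer to it. Take a blocked position $x$ in the current round. Let $y'<1$ and $b'$ be the lengths marked and blocked in the current round before $x$, so that
\[
x=x_a+\theta(a)-a+y'+b'.
\]
Let $x'$ be the first position live at $x$. The marks in $[x',x)$ have length $1>y'$, so $x'<x_a$. Thus the test failed at $x''=\max\{x',x_\lambda\}$. Since $h(x'')\ge h(x')>x$ and $x_a-x''\ge a-y(x'')$,
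\[
\theta(a)-y(x'')+y'+b'\le x-x''<h(x'')-x''<\theta(a)-\lambda-\delta'+\eta.
\]
If $x''=x_\lambda$, then $y(x'')=\lambda$. Otherwise $x''=x'$ and $1=a-y(x'')+y'$, so $y(x'')\le y'$. In both cases $b'<\eta-\delta'$. This holds at every blocked position, so $b\le(\eta-\delta')^+$.
\end{proof}

Let $P_i,A_i,Z_i$ be the contributions of round $i$ to $P,A,Z$, and put
\[
\cost_i=\beta P_i+(1-\beta)A_i,\qquad L_i=\beta P_i+(1-\beta)Z_i.
\]
By Lemma \ref{lem:dual}, $L_1+\dots+L_n$ is at most the optimal cost of the input formed by the first $n$ rounds. With $w_0=0$, define the \emph{loss} of round $i$, using that round's parameters, as
\[
\ell_i=A_i-\kappa P_i-rZ_i+s(w_i-w_{i-1}).
\]
Note that $w_{i-1}=1-a_i$. By \eqref{eq:id},
\begin{equation}\label{eq:round}
\cost_i=rL_i+(1-\beta)\big[\ell_i+s(w_{i-1}-w_i)\big].
\end{equation}

\begin{lemma}\label{lem:loss}
A round without a purchase has $\ell\le kb^{\circ}$. A round with a planned purchase has
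\[
\ell\le kb^{\circ}+\kappa d+k(d+b-b^{\circ}-\lambda)^+\le b+d.
\]
Every round has $\ell\le1+B$.
\end{lemma}
\begin{proof}
Suppose there is no purchase. If the quota is met, the round has length at most $\theta(a)+b^\circ$. By \eqref{eq:p1}, $\ell\le k(\theta(a)+b^\circ)-ra-s(1-a)=kb^\circ$. If the input ends after marking $y<a$, then $\ell\le k(y+b^\circ)-ry\le kb^\circ$.

Suppose a card is bought after marking $y$. Then
\[
\ell=1+k(y+b^\circ)-\kappa m-r(y+w)+sw-s(1-a).
\]
This is at most $1+B$ because $k,s\le r$. For a planned purchase, let $f=a-y-w\ge0$ be the unmet quota. Using \eqref{eq:p1} and $r-s=sk$, and then $y\ge\lambda$, $k\le s\le 1$ and $m\ge\theta(a)-\lambda-2\delta-d$, we obtain
\begin{align*}
\ell&=1+(k-s)y+sa-k\theta(a)-\kappa m+kb^\circ+skf\\
&\le\big[1+(1-s)\lambda+2\kappa\delta+sa-\theta(a)\big]+kb^\circ+\kappa d+kf.
\end{align*}
The bracket is zero by \eqref{eq:p2}. If $f>0$, every position under the card is marked or blocked, so $m=w+b-b^\circ$. Then \eqref{eq:p3} gives
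\[
f=a-y-m+b-b^\circ\le a+2\delta-\theta(a)+d+b-b^\circ\le d+b-b^\circ-\lambda.\qedhere
\]
\end{proof}

\subsection{First Step: A Known Error Bound}

\begin{theorem}\label{thm:known}
For every $\eta\ge0$, some deterministic algorithm is $\rho(\eta)$-competitive on inputs of error at most $\eta$.
\end{theorem}
\begin{proof}
If $\eta>\eta^*$, use \textsf{SUM}. Otherwise, use the tolerant setting with $\delta=\eta$. By Lemma \ref{lem:error}, every round has $b=d=0$, so no purchase is forced. By Lemma \ref{lem:loss}, every $\ell_i\le0$. Summing \eqref{eq:round} gives $\ALG\le r\sum_iL_i\le\rho(\eta)\OPT$.
\end{proof}

\subsection{Second Step: Learning the Error}

The two quantities that cause a loss are observed by the algorithm, and each shows that the tolerance was too small by at least that amount. \textsf{AQSUM} (Adaptive \textsf{QSUM}) raises the tolerance accordingly. It runs round $i$ in the tolerant setting with $\delta=\delta_i$, where
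\[
\delta_0=\delta_1=0,\qquad \delta_{i+1}=\max\{\delta_i+d_i,\ \delta_{i-1}+b_i\}.
\]
If $\delta_{i+1}\ge\eta^*$, it serves the rest of the axis with a fresh copy of \textsf{SUM}.

\begin{theorem}\label{thm:adaptive}
For every $\eta\ge0$ and every input of error at most $\eta$, \textsf{AQSUM} pays at most $\rho(\eta)\OPT+6\gamma$.
\end{theorem}
\begin{proof}
The sequence $\delta_i$ is nondecreasing. By Lemma \ref{lem:error} and induction, $\delta_i\le\eta$. So the targets $r_i=\rho(\delta_i)$ are nondecreasing and at most $\rho(\eta)$. Since $k$ is nonincreasing in $r$, the numbers $s_i\in[0,1]$ are nondecreasing too. If $n$ rounds are run, then
\[
\sum_{i\le n}s_i(w_{i-1}-w_i)\le\sum_{i<n}(s_{i+1}-s_i)w_i\le1.
\]
For $i<n$ we have $b_i\le\delta_{i+1}<B$, so round $i$ has no forced purchase. Lemma \ref{lem:loss} gives
\[
\ell_i\le d_i+b_i\le(\delta_{i+1}-\delta_i)+(\delta_{i+1}-\delta_{i-1}).
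\]
These losses sum to at most $3\eta^*$, and $\ell_n\le1+\eta^*$. By \eqref{eq:round}, the rounds cost at most
\[
\rho(\eta)\sum_iL_i+(1-\beta)(2+4\eta^*)\le\rho(\eta)\OPT(\sigma')+4,
\]
where $\sigma'$ is the part of the input that they serve. If \textsf{SUM} serves a remainder $\sigma''$, then $\eta\ge\eta^*$, and it pays at most $(2-\beta)\OPT(\sigma'')=\rho(\eta)\OPT(\sigma'')$. Lemma \ref{lem:split} then adds at most $\rho(\eta)C\le2$.
\end{proof}

\subsection{\textsf{CQSUM} Algorithm}

\textsf{AQSUM} may buy a card at a tiny first request, so its additive term matters on short inputs. Our final algorithm \textsf{CQSUM} (Cautious \textsf{QSUM}) first runs $N$ rounds in the cautious setting, for a constant $N$ chosen below. It then serves the rest of the axis with a fresh copy of \textsf{AQSUM}. Write
\[
\bar\eta=\min\{\eta,1\},\qquad
F(\eta)=\mathtt{CR}_{\mathsf{PFSUM}}(\bar\eta)=\frac{2+(2-\beta)\bar\eta}{1+\beta+\beta\bar\eta}.
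\]

\begin{proposition}\label{prop:cautious}
For $0<\beta<1$ there is $\Delta=\Delta(\beta)>0$ with the following property. For every $\eta$, every input of error at most $\eta$ and every $n$, the first $n$ cautious rounds satisfy $\sum_i\cost_i\le(F(\eta)-\Delta)\sum_iL_i$.
\end{proposition}

The proof is in Appendix \ref{app:cautious}. For small errors it applies Lemma \ref{lem:loss}. For large errors it uses the delay $\lambda$ to pay for wasted cards and the cap $B$ to limit regular payments.

\begin{theorem}\label{thm:main}
Let $0<\beta<1$ and $N=\lceil40/(\lambda\Delta)\rceil$, where $\lambda=(3+\beta)/4$. For every $\eta\ge0$ and every input of error at most $\eta$,
\[
\mathsf{CQSUM}\le\min\Big\{\big(\mathtt{CR}_{\mathsf{PFSUM}}(\min\{\eta,\gamma\})-\tfrac\Delta2\big)\OPT,\ \ \rho(\eta)\OPT+(3N+8)\gamma\Big\}.
\]
\end{theorem}
\begin{proof}
Let the cautious rounds serve $\sigma'$, and let $\sigma''$ be the remainder. In the cautious setting $\theta(a)\le2$ and $B=1$, so $\cost_i-L_i=(1-\beta)(A_i-Z_i)\le3$. By Theorem \ref{thm:adaptive}, the total cost is at most $\OPT(\sigma')+3N+\rho(\eta)\OPT(\sigma'')+6$. Lemma \ref{lem:split} gives the second bound.

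If $\sigma''$ is empty, the first bound follows from Proposition \ref{prop:cautious}. Otherwise, all $N$ rounds were completed. Each round with a forced purchase follows a waiting round, and each other round has $L_i\ge Z_i\ge\lambda$. Hence $\OPT\ge\lambda N/2\ge20/\Delta$.

Running cautious rounds forever is $(F(\eta)-\Delta)$-competitive. So the lower bound of Theorem \ref{thm:lower}, whose proof does not use this subsection, gives $\rho(\eta)\le F(\eta)-\Delta\le4$. By Proposition \ref{prop:cautious}, Theorem \ref{thm:adaptive} and Lemma \ref{lem:split}, the cost is at most
\[
(F(\eta)-\Delta)(\OPT+C)+6\le(F(\eta)-\Delta)\OPT+10\le(F(\eta)-\Delta/2)\OPT.\qedhere
\]
\end{proof}

\section{Lower Bounds}

The adversary below uses the error to hide the size of a cluster of requests. When the algorithm buys early, the next cluster arrives just after its card expires. The bound holds even if the algorithm reads a prediction at every request.

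\begin{theorem}\label{thm:lower}
Let $\eta\ge0$ and $0\le r'<\rho(\eta)$. For every deterministic algorithm, $\ALG-r'\OPT$ is unbounded above on inputs of error at most $\eta$.
\end{theorem}
\begin{proof}
We may assume $\eta\le\eta^*$. Take $r,\kappa,k,s,\theta$ from the tolerant setting with $\delta=\eta$. Put $M(a)=\theta(a)-2\eta\ge0$, and fix $n$ and $\varepsilon>0$.

\emph{The input.} There are $n$ clusters. Cluster $i$ has a parameter $a=a_i\in[0,1]$, with $a_1=1$, and lies in an open time interval $J_i$ shorter than $T$. The adversary issues requests of price at most $\varepsilon$ in $J_i$ until the algorithm buys or their total reaches $\theta(a)$. A request preceded by price $x$ in its cluster has prediction $(M(a)+\eta-x)^+$. If the algorithm buys, let $(t,p)$ be that request and $x$ the price preceding it. There are three cases.
\begin{enumerate}
\item[I.] There is no purchase. The cluster has total $\theta(a)$.
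\item[II.] There is a purchase and $x+p\ge M(a)$. The cluster ends at once.
\item[III.] There is a purchase and $x+p<M(a)$. One more request, of price $M(a)-x-p$, arrives at a time $t'>t$ in $J_i$.
\end{enumerate}
In Cases I and II, set $a_{i+1}=1$ and start $J_{i+1}$ more than $T$ after $J_i$ ends. In Case III, set
\[
a_{i+1}=\min\{1,\ 1-a+x+p\},\qquad J_{i+1}=(t+T,\ t'+T).
\]
The prediction at $t'$ is that request's price, plus $M(a_{i+1})+\eta$ if $i<n$.

The total of cluster $i$ always lies in $[M(a_i),M(a_i)+2\eta]$. The prediction window at $t'$ contains exactly that request and the next cluster, if any. Every other window contains exactly the rest of its own cluster. So all errors are at most $\eta$. Also, the algorithm starts each cluster without a card.

\emph{The offline cost.} We claim that the first $i$ clusters have a solution with $A\le a_1+\dots+a_i$. If $a_{i+1}=1$, extend the solution for $i$ clusters by one card. Otherwise, Case III occurred in cluster $i$. Take the solution for $i-1$ clusters, leave $x+p$ uncovered, and buy a card at $t'$, which also covers cluster $i+1$. This adds $1+x+p=a_i+a_{i+1}$ and proves the claim. Hence
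\[
\OPT\le U:=\beta P+(1-\beta)\sum_{i\le n}a_i.
\]
Since $a_i+a_{i+1}\ge1$, we have $U\ge(1-\beta)\lfloor n/2\rfloor$.

\emph{The online cost.} Let $A_i$ and $P_i$ now refer to the algorithm on cluster $i$, and put
\[
g_i=A_i-\kappa P_i-ra_i+s(a_i-a_{i+1})=A_i-\kappa P_i-k\theta(a_i)+s(1-a_{i+1}),
\]
where we used \eqref{eq:p1}. In Case I, $g_i=0$. In Case II, $2k\eta\le1$ gives
\[
g_i=1+k(x+p)-p-k\theta(a)\ge1-2k\eta-\varepsilon\ge-\varepsilon.
\]
In Case III, \eqref{eq:p2} gives
\begin{equation}\label{eq:gain}
g_i\ge1+x-\kappa(\theta(a)-2\eta)-k\theta(a)+s(a-x-p)=(1-s)x-sp\ge-\varepsilon.
\end{equation}
By \eqref{eq:id},
\begin{equation}\label{eq:total}
\ALG-rU=(1-\beta)\Big(\sum_{i\le n}g_i-s(1-a_{n+1})\Big).
\end{equation}
Therefore $\ALG-r'\OPT\ge(1-\beta)\big((r-r')\lfloor n/2\rfloor-n\varepsilon-1\big)$. For $\varepsilon<(r-r')/2$, this tends to infinity with $n$.
\end{proof}

A variant of this construction, given in Appendix \ref{app:additive}, shows that for $\beta>0$ no algorithm attains $\rho(\eta)$ for all $\eta$ without an additive term.

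\begin{proposition}\label{prop:additive}
For $0<\beta<1$, no deterministic $\rho(0)$-consistent algorithm has finite robustness.
\end{proposition}

\section{Randomization}

Theorem \ref{thm:lower} does not apply to randomized algorithms against an oblivious adversary. There the benchmark is the prediction-free ratio $e/(e-1+\beta)=1/(1-(1-\beta)/e)$ of \cite{KKR}. Marks allow us to improve on it as well. The algorithm reads the prediction at every request, and Appendix \ref{app:rand} contains its description and analysis.

\begin{theorem}\label{thm:rand}
Let $\alpha=\tan(\pi/4-1/2)<1/e$. There is a randomized algorithm whose expected cost is at most $\OPT/(1-(1-\beta)\alpha)$ under exact predictions, and at most $\frac e{e-1+\beta}\OPT+O(C)$ under arbitrary predictions.
\end{theorem}

\section{Discussions and Conclusions}

We have determined how much a prediction of the next period's cost is worth to a deterministic traveler. It improves on the ratio $2-\beta$ exactly when $\beta>0$ and $\eta<\gamma/(2(1-\beta))$, and the best ratio is then $\rho(\eta)$. Not knowing $\eta$ costs only an additive constant.

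Two questions remain open. We have not found the exact trade-off between consistency and robustness when no additive term is allowed, and the constants $\Delta$ and $N$ are not optimized. We also do not know whether the consistency in Theorem \ref{thm:rand} is optimal. All our results concern the worst case; we have not evaluated the algorithms experimentally.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:cautious}}\label{app:cautious}

In the cautious setting, $r<2/(1+\beta)$. Hence $\kappa<\beta/(1+\beta)<1/2$ and $\theta(1)=r/k<2$. We also have $\lambda\ge\max\{3/4,\beta\}$ and $\theta(a)\ge1+\lambda$. By Lemma \ref{lem:error}, every round has $b,d\le\eta$, and a round with $b>0$ follows a completed waiting round.

\medskip\noindent\textbf{Case I.} $\eta\le\lambda/2$.
No purchase is forced, and $d+b\le\lambda$. So Lemma \ref{lem:loss} gives $\ell\le kb^\circ+\kappa d$ in every round. Charge $kb^\circ$ to the preceding round and $\kappa d$ to the round itself.

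A completed waiting round is charged at most $\eta$ and has $L\ge\beta\theta(a)+(1-\beta)a\ge\lambda+\beta$. A round with a planned purchase is charged at most $\eta/2$ and has $L\ge\lambda\ge(\lambda+\beta)/2$. No other round is charged. Summing \eqref{eq:round} gives
\[
\sum_i\cost_i\le\Big(r+\frac{(1-\beta)\eta}{\lambda+\beta}\Big)\sum_iL_i.
\]
On the other hand,
\[
F(\eta)=\frac2{1+\beta}+\frac{(1-\beta)(2+\beta)\eta}{(1+\beta)(1+\beta+\beta\eta)}
\ge\frac2{1+\beta}+\frac{(1-\beta)\eta}{\lambda+\beta}.
\]
The inequality holds because $\eta\le1/2$, so that
\[
4(1+\beta)(1+\beta+\beta\eta)\le4+10\beta+6\beta^2\le6+13\beta+5\beta^2=4(2+\beta)(\lambda+\beta).
\]
So any $\Delta\le2/(1+\beta)-r$ works in this case.

\medskip\noindent\textbf{Case II.} $\eta>\lambda/2$.
We move terms between consecutive rounds as follows.
\begin{itemize}
\item The term $b_i^\circ$ of $\cost_i$ and the term $\beta b_i^\circ$ of $L_i$ go to round $i-1$. So does the price $1-\beta$ of a forced purchase.
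\item The term $(1-\beta)w_i$ of $L_i$ goes to round $i+1$, or is discarded if $i=n$.
\end{itemize}
This preserves $\sum_i\cost_i$ and does not increase $\sum_iL_i$. It remains to bound $\cost/L$ in each round after the moves.

First, consider a round with a forced purchase, or a round that the end of the input stops before it buys or meets its quota. It has $\cost=y+\beta m\le L$, where $y$ is its marked length and $m=0$ if there is no card.

Second, consider a round that meets its quota and buys nothing. It receives $(1-\beta)(1-a)$ from its predecessor. From its successor it receives blocked length at most $\bar\eta$, and it receives the price of a card only if $\bar\eta=1$. So for some $v\le\theta(1)+\bar\eta$,
\[
\frac{\cost}L\le\frac{v+(1-\beta)\bar\eta}{1-\beta+\beta v}.
\]
The right side is strictly increasing in $v$, since $\beta\bar\eta<1$, and equals $F(\eta)$ at $v=2+\bar\eta$. Its value at $v=\theta(1)+\bar\eta$ is therefore strictly below $F(\eta)$.

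Last, consider a planned purchase after marking $y\ge\lambda$. By \eqref{eq:test}, $m\ge1-\bar\eta$. We have $\cost=y+\beta m+1-\beta$ and $L\ge y+\beta m$. Thus
\[
\frac{\cost}L\le1+\frac{1-\beta}{\lambda+\beta(1-\bar\eta)},
\qquad\text{while}\qquad
F(\eta)=1+\frac{(1-\beta)(1+2\bar\eta)}{1+\beta+\beta\bar\eta}.
\]
This bound is strictly below $F(\eta)$ exactly when $q(\bar\eta):=\lambda(1+2\bar\eta)-1-2\beta\bar\eta^2$ is positive. The function $q$ is concave, with
\[
q(\lambda/2)\ge\lambda+\lambda^2/2-1\ge1/32,\qquad q(1)=5(1-\beta)/4.
\]
So it is positive on $[\lambda/2,1]$.

All three bounds are continuous in $\bar\eta$ and strictly below $F$ on the compact interval $[\lambda/2,1]$. Hence they are below $F$ by a positive margin that depends only on $\beta$. \qed

\subsection{Proof of Proposition \ref{prop:additive}}\label{app:additive}

Suppose that an algorithm is $r$-consistent and $R$-robust, where $r=\rho(0)$ and $1\le R<\infty$. Here $s=k$ and $\kappa>0$. Put $\xi=\kappa C/(8R)\le1/8$ and $\varepsilon=\kappa\xi/2$. Run the adversary of Theorem \ref{thm:lower} with $\eta=0$, but give cluster $i$ the total $\theta(a_i)+\xi_i$, where $\xi_1=\xi$ and $\xi_i=-\xi$ for $i\ge2$. Adjust the predictions so that they are exact. The bound $\OPT\le U$ and the identity \eqref{eq:total} still hold. The three cases now give, respectively,
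\[
g_i=k\xi_i,\qquad g_i\ge1-\xi-\varepsilon\ge6\xi,\qquad g_i\ge\kappa x-\varepsilon-\kappa\xi_i,
\]
where the last bound is computed as in \eqref{eq:gain}.

The algorithm must buy in the first cluster. Otherwise, stopping there gives $\ALG>rU$. If the input were cut off right after this purchase, the algorithm would pay at least $C$, and $\OPT$ at most $x+\varepsilon$. Robustness therefore forces $x\ge C/R-\varepsilon$, and so $g_1\ge6\xi$ in both Cases II and III. Each later cluster with a purchase has $g_i\ge\kappa\xi/2$.

Fix $n>1+2/(\kappa\xi)$. If some cluster $j\le n$ has no purchase, stop after the first such cluster. Then $a_{j+1}=1$ and $\sum_{i\le j}g_i\ge5\xi>0$. Otherwise, $\sum_{i\le n}g_i>1$. In both cases all predictions are exact and \eqref{eq:total} gives $\ALG>rU\ge r\,\OPT$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:rand}}\label{app:rand}

Put $\varphi=\pi/4-1/2$ and $r_0=1/(1-\tan\varphi)$. For $z\in[0,1]$, define
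\[
G(z)=\frac{\sin(z+\varphi)-\sin\varphi}{\cos\varphi-\sin\varphi},\qquad H(z)=1-G(1-z).
\]
Since $\sin(1-z+\varphi)=\cos(z+\varphi)$, both functions increase from $0$ to $1$, and $G'+H=r_0$. Hence
\begin{equation}\label{eq:GH}
G(a)+\int_0^aH(z)\,dz=r_0a.
\end{equation}
The function $G$ is concave with $G(0)=0$, so it is subadditive. Thus $H(z)\le G(a)+H(z-a)$ for $0\le a\le z\le1$. In particular, $H\le G$.

\medskip\noindent\textbf{The purchase rule.}
Assume first that all predictions are exact. Mark every position that is not full. The \emph{coordinate} of a position is the marked length before it. Let $u_1<u_2<\cdots$ be the finitely many coordinates of unmarked positions, and let $u_0=0$. At an unmarked position of coordinate $u_i$, the live marks are exactly those with coordinates in $[u_i-1,u_i)$. In particular, $u_1\ge1$.

Put $a_i=\min\{1,u_i-u_{i-1}\}$ and $I_i=[u_i-a_i,u_i)$. Define a measure $\mu$ on these disjoint intervals. On $I_i$, it has density $H'(z)$ at $u_i-z$, and an atom of size $G(a_i)-H(a_i)$ at the left endpoint. Thus $\mu(I_i)=G(a_i)$. Draw $\omega$ uniformly from $(0,1)$. Buy a card at the marked position of coordinate $v$ whenever $\mu([0,v])$ first reaches or passes one of $\omega,\omega+1,\omega+2,\dots$. An interval $I$ of coordinates then receives $\mu(I)$ cards in expectation, and at least one card with probability $\min\{1,\mu(I)\}$.

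This rule is online. At a marked position $x$ of coordinate $v$, the predictions have revealed $h$ on $[0,x]$. Within $[x,h(x))$, each position is live at all later ones. So the algorithm can compute the marking of all of $[x,h(x))$. If the first $u_i>v$ is at most $v+1$, then $x$ is live at the corresponding unmarked positions, and the algorithm finds $u_i$. It also knows $u_{i-1}$, which lies in the past. If there is no such $u_i$, then $v$ lies in no interval $I_i$.

\medskip\noindent\textbf{Consistency.}
We claim that $\mu([u_i-z,u_i))\ge H(z)$ for $0\le z\le1$. For $z\le a_i$ this holds by construction. Otherwise $i\ge2$ and $u_i-a_i=u_{i-1}$, and induction on $i$ bounds the measure below by $G(a_i)+H(z-a_i)\ge H(z)$.

Thus $\mu([u_i-1,u_i))\ge1$, so every unmarked position is covered with probability $1$. A marked position of coordinate $u_i-z\in I_i$ is covered by any card bought at a coordinate in $[u_i-1,u_i-z]$. This interval has measure at least $1-H(z)$, so the position is uncovered with probability at most $H(z)$. By \eqref{eq:GH}, the cards and the uncovered length in $I_i$ contribute at most $r_0a_i$ to $\mathbb E[A]$. The remaining marks contribute at most their length. Hence $\mathbb E[A]\le r_0Z$.

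Let $r=1/(1-(1-\beta)\alpha)$. Its parameters satisfy $\kappa\in[0,1]$ and $r=kr_0$. The algorithm follows the purchase rule with probability $k$, and buys nothing with probability $\kappa$. Then $\mathbb E[A]\le rZ+\kappa P$. By \eqref{eq:id} and Lemma \ref{lem:dual}, its expected cost is at most $r\,\OPT$.

\medskip\noindent\textbf{Robustness.}
For arbitrary predictions, switch to a fresh copy of the algorithm of \cite{KKR} at the first request, if any, at which no continuation of the input makes all predictions so far exact. This time does not depend on the random choices. Let $\sigma'$ be the input before the switch and $\sigma''$ the remainder.

On $\sigma'$, the algorithm acts as it would on some extension with exact predictions. At most one interval $I_i$ is cut by the end of $\sigma'$, and it has length at most $1$. So the expected cost on $\sigma'$ is at most $r\,\OPT(\sigma')+rC$. The expected cost on $\sigma''$ is at most $\frac e{e-1+\beta}\OPT(\sigma'')$. Since $r\le e/(e-1+\beta)$, Lemma \ref{lem:split} completes the proof. \qed

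\end{document}
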